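# The worst case price of fixed receivers in linear downlink precoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a multiple antenna downlink with $K$ single antenna users, a constant and known channel, a total power constraint, Gaussian codebooks, and interference treated as noise. We ask how much is gained over time shared precoding for fixed receivers when the users filter blocks of samples with linear receivers designed jointly with the precoder. First, we show that the entire rate region grows by a factor of at most $3(4+\log\varrho)$, where $\varrho\le K$ is the rank of the channel. Second, this order is attained: for every $K\ge2$ there are a channel and a power at which blocks of length two multiply the max-min rate by at least $\frac1{20}\log K$. Third, when the block length is unrestricted, no algorithm approximates the optimal max-min rate within a factor of $\log K/(\log\log K)^4$ for all large $K$, whatever its running time. Thus, up to a power of $\log\log K$, the fixed receiver design has the best worst case guarantee on the max-min rate that any algorithm can offer.

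## 1 INTRODUCTION

Linear precoding is the standard way of serving several users from one antenna array. Its theory is most complete when the receivers are fixed. Signal to interference plus noise ratio (SINR) targets are then met with minimal power by conic optimization or by downlink uplink duality [1–4]. Wiesel, Eldar and Shamai [1] adopted this model for its simple receivers, noting that a joint design of the precoder and the receivers would perform better. In this paper, we determine how much better it can be, and whether it can be found.

We study the case that seems least favorable to joint design. Each user has one antenna, and the channel is constant and known. The only freedom of a linear receiver is to combine samples from different channel uses, which is known as symbol extension. Since all channel uses are alike, one may expect this to amount to time sharing.

Joint design is well understood for a single link [5], and is NP-hard in multiple antenna interference networks [6]. Symbol extensions and improper signaling allow interference alignment in constant channels [7], and improper signaling is also useful in the downlink [8, 9]. On the other hand, in two user interference channels with single antenna transmitters, both gains vanish once rates and powers may be time shared [10, 11]. We know of no earlier unbounded gain over time sharing in the present downlink, nor of a determination of its order.

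Undecidability is known in network coding [12], and a recent preprint addresses the uncomputability of Gaussian network capacity [13]. In contrast, the capacity region of our channel is known and computable [14]. The difficulty that we find is created by the restriction to linear processing.

Our first contribution is a logarithmic upper bound on the gain, valid for all channels, powers, block lengths and rate targets. Its proof extends the rank bound of [1, Lemma 1] to noisy block channels. Our second contribution is a matching lower bound, from an explicit scheme of block length two. Our third contribution is that the upper bound is essentially all that can be computed: no algorithm estimates the jointly optimal max-min rate within $(\log K)^{1-\epsilon}$, for any $\epsilon>0$. The last two results concern specially constructed channels with a large dynamic range.

Several tools are borrowed. The upper bound uses determinantal sampling [15]. The block scheme rests on the antisymmetric identity behind the Alamouti code [16]. The third result relies on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [17] and on parallel repetition [18]. Its geometrically growing layers are in the spirit of [19], and its Fourier decoding is in the spirit of [20].

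Section 2 defines the problem, and Section 3 reviews the results that we use. The upper bound, the lower bound and the impossibility of approximation are proved in Sections 4, 5 and 6, respectively.

Throughout, logarithms are natural, $(\cdot)^H$ is the conjugate transpose, $\otimes$ is the Kronecker product, and $\|\cdot\|_F$ is the Frobenius norm. We write $A\preceq B$ if $B-A$ is positive semidefinite. All projections are orthogonal.

## 2 PROBLEM FORMULATION

Let $H\neq0$ be a $K\times N$ channel with rows $h_i^H$. In a block of $n$ channel uses, the transmitter sends $\sum_kT_kb_k$. The vector $b_k$ holds the independent, unit variance, proper Gaussian symbols of user $k$, and $T_k$ has $Nn$ rows and any number of columns. User $i$ observes

$$y_i=\sum_kG_{ik}b_k+z_i,\qquad G_{ik}=(h_i^H\otimes I_n)T_k,$$

where $z_i$ is white Gaussian noise of unit variance. The power is $\frac1n\sum_k\|T_k\|_F^2$. With the best receiver, the rate of user $i$ is

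$$r_i=\frac1n\log\det\left(I+G_{ii}^H(I+J_i)^{-1}G_{ii}\right),\qquad J_i=\sum_{k\ne i}G_{ik}G_{ik}^H. \tag{1}$$

We allow time sharing among finitely many precoders, averaging both rates and powers. Let $\mathcal R_n$ be the closure of the set of nonnegative rate vectors that can be met or exceeded with average power at most $P$. This set is convex. Define

$$R_n=\max_{r\in\mathcal R_n}\min_ir_i,\qquad R_\infty=\sup_nR_n .$$

For $n=1$ the receivers are scalars and do not affect the SINRs. Thus $\mathcal R_1$ is the region of time shared precoding for fixed receivers. Longer blocks are useless if each symbol is still detected from a single sample, because its components at other times only add power and interference. We call $R_\infty/R_1$ the *price of fixed receivers*.

We also consider the SINR criterion of [1]. Let $S_n$ be the supremum of the worst symbol SINR when each user has exactly $n$ symbols per block, the power is at most $P$, and one precoder is optimized together with the linear receivers. Put $S_\infty=\sup_nS_n$. Then $S_1$ is the max-min problem solved in [1], and

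$$\log(1+S_\infty)\le R_\infty. \tag{2}$$

## 3 REVIEW OF DUALITY AND PROJECTION GAMES

In this section, we state two known results in the forms that we need.

### 3.1 DOWNLINK UPLINK DUALITY

**Lemma 1.** *Consider a block precoder with power $P$ and rates $r_i$. There are streams $k$, each with an owner $i(k)$, a unit vector $u_k\in\mathbb C^n$ and a power $q_k>0$, such that each user owns at most $n$ streams, $\sum_kq_k\le nP$, and*

$$r_i\le\frac1n\sum_{i(k)=i}\log(1+\gamma_k),\qquad \gamma_k=q_ka_k^H\Big(I+\sum_{k'\ne k}q_{k'}a_{k'}a_{k'}^H\Big)^{-1}a_k,$$

*where $a_k=h_{i(k)}\otimes u_k$.*

*Proof.* Rotate the symbols of user $i$ so that $G_{ii}^H(I+J_i)^{-1}G_{ii}$ is diagonal. At most $n$ of its entries $s_k$ are nonzero. Let $u_k$ be the corresponding normalized column of $(I+J_i)^{-1}G_{ii}$. This filter removes the other symbols of user $i$ and has SINR $s_k$. Discard the symbols with $s_k=0$. What remains is a scalar downlink with channels $a_k$. By duality [3, 4], its SINRs are attainable in the uplink with the same total power, and $\gamma_k$ is the SINR of the best uplink receiver. $\square$

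### 3.2 PROJECTION GAMES

A *projection game* is a finite list of tests $(x,y,\pi)$, with repetitions allowed. Here $x$ and $y$ are questions. The map $\pi:\Sigma_x\to\Sigma$, determined by $(x,y)$, sends answers to $x$ to answers to $y$.

A *strategy* consists of $n\times n$ matrices $A_{x\alpha},B_{y\beta}\succeq0$, for some $n$, with $\sum_\alpha A_{x\alpha}\preceq I$ and $\sum_\beta B_{y\beta}\preceq I$. Its *score* is the average over the tests of

$$\frac1n\sum_\alpha\operatorname{Tr}\left(A_{x\alpha}B_{y,\pi(\alpha)}\right).$$

It is *perfect* if all the matrices are projections, both sums equal $I$, and $A_{x\alpha}\preceq B_{y,\pi(\alpha)}$ for every test and every $\alpha$.

**Lemma 2.** *From a Turing machine and an integer $L\ge3$ one can compute a projection game with the following properties. The numbers of tests and answers are at most $L^c$, where $c$ depends only on the machine. If the machine halts, there is a perfect strategy. Otherwise, every strategy scores at most $L^{-13}$.*

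This is a standard consequence of [17, 18]. It is derived in Appendix A.

## 4 AN UPPER BOUND ON THE PRICE

In this section, we bound the gain of joint design. Section 4.1 constructs a family of points of $\mathcal R_1$, and Section 4.2 compares an arbitrary block precoder with this family.

### 4.1 RANDOMIZED ZERO FORCING

**Lemma 3.** *Consider finitely many streams $k$ with owners $i(k)$, and numbers $p_k,\lambda_k>0$ with $\sum_kp_k\le P$. Put*

$$M=\sum_k\lambda_kp_kh_{i(k)}h_{i(k)}^H,\qquad \ell_k=\lambda_kp_kh_{i(k)}^H(I+M)^{-1}h_{i(k)}.$$

*Then the rate vector $r_i=\sum_{i(k)=i}\ell_k\log(1+1/\lambda_k)$ belongs to $\mathcal R_1$.*

*Proof.* Let $D(A)$ be the Gram determinant of the vectors $\sqrt{p_k}\,h_{i(k)}$, $k\in A$, with $D(\emptyset)=1$. By the Cauchy–Binet formula,

$$\Pr(A)=\frac{D(A)\prod_{k\in A}\lambda_k}{\det(I+M)}$$

is a probability distribution. Differentiating $\log\det(I+M)$ with respect to $\log\lambda_k$ gives $\Pr(k\in A)=\ell_k$.

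A selected set has linearly independent channels, and hence distinct owners. Serve it by zero forcing, giving stream $k$ the power $p_k/\ell_k$. The average power is at most $P$, and the SINR of stream $k$ is $s_k=D(A)/(\ell_kD(A\setminus k))$. Therefore

$$\mathbb E\left[1/s_k\mid k\in A\right]=\lambda_k\sum_{A\ni k,\ D(A)>0}\Pr(A\setminus k)\le\lambda_k .$$

The function $\log(1+1/t)$ is convex and decreasing, so Jensen's inequality completes the proof. $\square$

### 4.2 COMPARISON OF THE RATE REGIONS

**Theorem 1.** *For every channel of rank $\varrho\ge1$, every power and every $n$,*

$$\mathcal R_n\subseteq3(4+\log\varrho)\,\mathcal R_1 .$$

*Proof.* Time sharing with rational fractions is a single block diagonal precoder of greater length. By continuity, it suffices to treat a single precoder. Fix weights $w_i\ge0$, and let $\Phi$ be the maximum of $\sum_iw_ir_i$ over $\mathcal R_1$. As $\mathcal R_1$ is closed, convex and closed under decreasing the rates, it suffices to bound the weighted sum rate of the precoder by $3(4+\log\varrho)\Phi$.

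Take the streams of Lemma 1, and define

$$p_k=\frac{q_k}n,\qquad\lambda_k=\frac1{1+\gamma_k},\qquad x_k=\frac{\gamma_k}{1+2\gamma_k},\qquad v_k=w_{i(k)}\log(2+\gamma_k).$$

For $v>0$, let $M(v)$ and $\ell_k(v)$ be the quantities of Lemma 3 for the streams with $v_k\ge v$. With $\xi(t)=t/(1+t)$, put

$$d(v)=\operatorname{Tr}\xi(M(v))=\sum_{v_k\ge v}\ell_k(v).$$

We first show that

$$\frac1n\sum_{v_k\ge v}x_k\le d(v). \tag{3}$$

In the uplink, keep only these streams and lower their powers to $\lambda_kq_k$. The new SINRs satisfy $\gamma_k'\ge\lambda_k\gamma_k$, so that $\xi(\gamma_k')\ge x_k$. By the matrix inversion lemma, $\sum_k\xi(\gamma_k')=\operatorname{Tr}\xi(\widetilde M)$, where $\widetilde M=\sum_{v_k\ge v}\lambda_kq_ka_ka_k^H$. The average of $(I\otimes U)\widetilde M(I\otimes U)^H$ over all unitary $U$ is $M(v)\otimes I_n$. Since $\operatorname{Tr}\xi$ is concave, (3) follows.

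Next, $\log(1+\gamma_k)\le3x_k\log(2+\gamma_k)$. For $\gamma_k\ge1$ this holds because $3x_k\ge1$. For $\gamma_k\le1$ it follows from $\log(1+\gamma_k)\le\gamma_k$ and $1+2\gamma_k\le3\log(2+\gamma_k)$. Together with (3), this gives

$$\sum_iw_ir_i\le\frac3n\sum_kv_kx_k\le3\int_0^\infty d(v)\,dv. \tag{4}$$

On the other hand, Lemma 3 gives

$$\Phi\ge\sum_{v_k\ge v}v_k\ell_k(v)\ge v\,d(v). \tag{5}$$

If $\Phi=0$, we are done. Otherwise $d(v)\le\min\{\varrho,\Phi/v\}$, and the integral over $[0,2\Phi]$ is at most $\Phi(1+\log2\varrho)$.

For the remaining part, note that $d(2\Phi)\le\frac12$ implies $M(2\Phi)\preceq I$. Hence $\lambda_kp_k\|h_{i(k)}\|^2\le2\ell_k(2\Phi)$ whenever $v_k\ge2\Phi$. Using $d(v)\le\operatorname{Tr}M(v)$ and (5),

$$\int_{2\Phi}^\infty d(v)\,dv\le2\sum_{v_k\ge2\Phi}v_k\ell_k(2\Phi)\le2\Phi .$$

Substituting both bounds in (4) proves the theorem. $\square$

## 5 ATTAINING THE BOUND WITH BLOCKS OF LENGTH TWO

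We now show that the logarithm in Theorem 1 cannot be removed, even for equal rates and the shortest nontrivial block.

**Theorem 2.** *For every $K\ge2$ there are a real $K\times2K$ channel and a power $P$ such that $R_1>0$ and*

$$R_2\ge\tfrac1{20}(\log K)\,R_1 .$$

*Proof.* We define the channel, give the block scheme, and then bound $R_1$.

User $j$ and antennas $2j-1,2j$ have level $l(j)=\lfloor\log_2j\rfloor$. Denote the level of antenna $i$ by $l'(i)$, and let $t_j=j/K$. Define $m_j\in\mathbb R^{2K}$ and $H$ by

$$m_j[i]=\begin{cases}t_j^{\,i-1},&l'(i)<l(j),\\1,&i=2j,\\0,&\text{otherwise,}\end{cases}\qquad\quad H_{ji}=g^{\,l(j)-l'(i)}m_j[i].$$

Take $P=Kg^2$. We let $g\to\infty$, and $O(1)$ denotes a bound that depends only on $K$.

Give each user $j'$ one symbol $b_{j'}$. Antenna $2j'$ sends $gb_{j'}$ in the first channel use, and antenna $2j'-1$ sends $-gb_{j'}$ in the second. User $j$ forms $y_j(1)+t_jy_j(2)$. The symbol of a lower level user $j'$ appears with a coefficient proportional to

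$$t_j^{2j'-1}-t_j\,t_j^{2j'-2}=0,$$

and no other interference reaches user $j$. Its own symbol has coefficient $g$, and the noise variance is at most $2$. Thus

$$R_2\ge\log g-O(1). \tag{6}$$

Now consider one of the time shared precoders of a scheme with $n=1$. Take the uplink powers $q_j$ of Lemma 1, with $q_j=0$ if user $j$ owns no stream. Put $p_j=g^{2l(j)}q_j$ and $D=\operatorname{diag}\{g^{2l'(i)}\}$. The rate of user $j$ is at most

$$r_j(p)=\log\Big(1+p_jm_j^H\Big(D+\sum_{j'\ne j}p_{j'}m_{j'}m_{j'}^H\Big)^{-1}m_j\Big).$$

If the powers are lowered from $p$ to $p'$, then $r_j$ drops by at most $\log(p_j/p_j')$, and does not drop if $p_j'=p_j$. Capping every $q_j$ at $g^2$ therefore costs at most $\sum_jq_j/g^2$ in total, which is at most $K$ on average. So we may assume that $p_j\le g^{2l(j)+2}$.

Let $A_k=\{j:p_j>g^{2k+2}\}$. Its members have level greater than $k$. Let $k\ge-1$ be the largest integer with $|A_k|\ge2^{k+2}-2$. We treat two groups of users.

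*Levels at most $k$.* There are $2^{k+2}-2$ antennas at these levels. Let $\Pi$ be the projection onto the other antennas. The matrix $\Pi+\sum_{j\in A_k}m_jm_j^H$ is positive definite. Indeed, a null vector would be the coefficient vector of a polynomial of degree less than $2^{k+2}-2$ with at least that many distinct roots. There are finitely many such matrices, so their eigenvalues exceed some $\kappa>0$ independent of $g$. A user of level at most $k$ thus faces a noise plus interference covariance of at least $\kappa g^{2k+2}I$, and its rate is $O(1)$.

*Levels greater than $k$.* Put $p_j'=\min\{p_j,g^{2k+4}\}$. The sum of the rates is at most the uplink mutual information, so

$$\sum_jr_j(p')\le\log\det\Big(I+D^{-1}\sum_jp_j'm_jm_j^H\Big)\le\sum_{l=0}^{k+1}2^{l+1}(k+2-l)\log g^2+O(1).$$

This is at most $2^{k+4}\log g^2+O(1)$. Only the users in $A_{k+1}$ have $p_j'\neq p_j$, and there are fewer than $2^{k+3}$ of them. Each satisfies

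$$2^{-l(j)}\log(p_j/p_j')\le2^{-l(j)}(l(j)-k-1)\log g^2\le2^{-k-2}\log g^2 .$$

Combining the two groups,

$$\sum_j2^{-l(j)}r_j(p)\le\left(2^{-k-1}2^{k+4}+2^{k+3}2^{-k-2}\right)\log g^2+O(1)=20\log g+O(1).$$

Averaging over time and using $2^{-l(j)}\ge1/j$ gives $R_1\sum_{j\le K}1/j\le20\log g+O(1)$. The harmonic sum strictly exceeds $\log K$, so (6) proves the claim for large $g$. $\square$

The channel and the scheme are real. The two channel uses may therefore be replaced by the real and imaginary parts of one channel use. Hence improper signaling alone attains the same gain over all time shared proper linear precoders of block length one.

## 6 THE JOINT OPTIMUM CANNOT BE APPROXIMATED

For each $n$, the value $R_n$ can be computed to any accuracy from rational data. Precoders with power above $\Lambda$ contribute at most $(P/\Lambda)\log(1+\|H\|_F^2\Lambda)$ to any rate. The others may be taken to have $n$ columns per user, so a finite net and a linear program suffice.

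By Theorem 1, computing $R_1$ approximates $R_\infty$ within $O(\log K)$. In this section, we show that hardly anything better is possible.

**Theorem 3.** *Fix any $K_0$. There is no algorithm that, given an integer channel $H$ with $K\ge K_0$ users and an integer power $P$, returns a rational $z$ with*

$$z\le R_\infty\le z\,\frac{\log K}{(\log\log K)^4}.$$

*The same holds with $S_\infty$ in place of $R_\infty$.*

Section 6.1 turns the game of Lemma 2 into a finite list of channels. Sections 6.2 and 6.3 analyze them, and Section 6.4 completes the proof.

### 6.1 THE CHANNELS

Identify $\Sigma$ with a set of nonzero vectors in $\mathbb F_2^s$, with $s$ minimal. A *type* $e=(x,y,\pi,f)$ consists of an entry in the list of tests and a vector $f\in\mathbb F_2^s$. A *node* $a=(l,e)$ consists of a level $l(a)=l\in\{1,\dots,L\}$ and a type.

Let $m$ be the number of nodes, let $q=2\max_x|\Sigma_x|$, and let $g$ be the least power of two with $g\ge qm^2L^6$. Identify the types with distinct elements of the field $\mathbb F$ of order $g^2$. The power is $P=m$.

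**Antennas.** For a *seed* $\omega=(\omega_1,\omega_1',\dots,\omega_L,\omega_L')\in\mathbb F^{2L}$ and a node $a=(l,e)$, put

$$i_a(\omega)=(a,\ \omega_1,\omega_1',\dots,\omega_{l-1},\omega_{l-1}',\ \omega_l+e\,\omega_l').$$

The $g^{4l-2}$ possible values are the antennas of node $a$. Note that $i_a(\omega)$ determines $i_c(\omega)$ when $l(c)<l(a)$.

**Users.** Choose a table of nonnegative integers $\nu_{x\alpha}$ with $q/2\le\sum_\alpha\nu_{x\alpha}\le q$ for every $x$. Each of the finitely many tables defines one channel. An antenna of type $(x,y,\pi,f)$ *hosts* $\nu_{x\alpha}$ users with label $(x,\alpha)$, for each $\alpha$ with $f\cdot\pi(\alpha)=0$. It hosts at most $q$ users. Since $\pi(\alpha)\ne0$, it hosts at least $q/4$ on average over the types.

**Gains.** A user at node $a$ with label $(x,\alpha)$ *hears* a node $c$ of type $(x',y,\pi',f)$ if $l(c)<l(a)$ and some test $(x,y,\pi)$ has $f\cdot\pi(\alpha)=1$. For a user hosted by $i_a(\omega)$, the gain from antenna $i_c(\omega)$ is $g^{l(a)+l(c)-1}$ if $c=a$ or the user hears $c$. All its other gains are zero.

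We have $2^L\le K\le g^{4L+1}$. For a fixed machine, $g$ is polynomially bounded in $L$, and so

$$\log K=O(L\log L),\qquad\log\log K\ge\log L-1. \tag{7}$$

### 6.2 THE HALTING CASE

**Lemma 4.** *If there is a perfect strategy, then for some table both $R_\infty$ and $S_\infty$ are at least $1/(2q)$.*

*Proof.* Take $\nu_{x\alpha}=\lfloor q\operatorname{Tr}(A_{x\alpha})/n\rfloor$, which is a valid table. Replace every matrix by its Kronecker product with $I_q$, and use the new dimension as the block length. The range of $A_{x\alpha}$ now contains $\nu_{x\alpha}$ orthogonal subspaces of relative dimension $1/q$. At each antenna, assign their projections $\Pi_j$ to the hosted users $j$ with label $(x,\alpha)$.

An antenna of level $l$ sends $g^{1-2l}\sum_j\Pi_jb_j$, summed over its users. Every node then spends power at most one.

The signal of an antenna of type $(x',y,\pi',f)$ lies in the range of $\sum_{f\cdot\beta=0}B_{y\beta}$. A user $j$ who hears it has $\Pi_j\preceq B_{y\beta}$ for some $\beta$ with $f\cdot\beta=1$, so $\Pi_j$ removes this signal. It also removes the signals of the other users at the same host. Thus $\Pi_jy_j=\Pi_jb_j+\Pi_jz_j$, and the rate is at least $(\log2)/q$.

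The estimate $\Pi_jy_j/2$ of $b_j$ has error covariance $I-\Pi_j/2$. As in [5], rotate the symbols by the eigenvectors of this matrix followed by a Fourier matrix, which equalizes its diagonal. Each symbol then has mean squared error $1-1/(2q)$, and therefore SINR at least $1/(2q-1)$. $\square$

### 6.3 THE NONHALTING CASE

**Lemma 5.** *If every strategy scores at most $L^{-13}$, then for every table*

$$R_\infty\le\frac{100\log^2L}{qL}.$$

*Proof.* Fix a time shared scheme of any block length $n$. Draw one of its precoders according to the time fractions, and independently draw a uniform seed. We follow the antennas $i_a=i_a(\omega)$ and their users. "User $j$ at $a$" means the user in a fixed position $j$ at the random antenna $i_a$, and $r_j$ is its expected rate. For random matrices, write

$$\tau(M)=\tfrac1n\,\mathbb E\operatorname{Tr}M,\qquad\|M\|^2=\tau(MM^H).$$

Let $\langle\cdot\rangle$ denote the average over the nodes, and put $\varepsilon=2m/g$. Since an average node has at least $q/4$ user positions, it suffices to prove

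$$\Big\langle\sum_{j\text{ at }a}r_j\Big\rangle\le\frac{25\log^2L}L. \tag{8}$$

*Step 1: cooperation between the antennas is negligible.* Let $P_c$ be the average power of node $c$, so that $\sum_cP_c\le m$. Let $Y_{cb}$ be $g^{2l(c)-1}$ times the precoder block that maps the symbols of all users hosted by $i_b$ to antenna $i_c$. Put $Y_b=Y_{bb}$. As $i_c$ is uniform on $g^{4l(c)-2}$ antennas,

$$\|Y_{cb}\|^2\le P_c\max_{i,i'}\Pr(i_b=i'\mid i_c=i).$$

In particular, $\langle\|Y_a\|^2\rangle\le1$. For $b\ne c$, the maximum equals $g^{-4(l(b)-l(c))}$ if $l(b)>l(c)$. It equals $g^{-2}$ if $l(b)=l(c)$, by pairwise independence of the values $\omega_l+e\omega_l'$. It equals $1$ otherwise. In all three cases,

$$g^{l(b)-l(c)}\|Y_{cb}\|\le\sqrt{P_c}/g .$$

Let $j$ be at $a$, and suppose that $b=a$ or that $j$ hears $b$. The symbols hosted by $i_b$ reach $j$ through $G_{jb}=\sum_cg^{l(a)-l(c)}Y_{cb}$, where $c$ runs over $a$ and the nodes heard by $j$. Since $\sum_c\sqrt{P_c}\le m$,

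$$G_{jb}=g^{l(a)-l(b)}(Y_b+\Delta_{jb}),\qquad\|\Delta_{jb}\|\le m/g. \tag{9}$$

*Step 2: the receivers.* Let $G_j$ consist of the columns of $G_{ja}$ that carry the symbols of $j$. By (9),

$$\Big\langle\sum_{j\text{ at }a}\|G_j\|^2\Big\rangle\le2+2q\varepsilon^2\le3. \tag{10}$$

Let $C_j=I+J_j+G_jG_j^H$ be the covariance of $y_j$. Define the minimum mean squared error receiver $W_j=C_j^{-1}G_j$, and put

$$\eta_j=\tau(W_j^HG_j)=\tau(W_j^HC_jW_j).$$

Then $W_j^HW_j\preceq I$ and $\|W_j\|^2\le\eta_j\le\min\{1,\|G_j\|^2\}$. Also $\|W_j^HG_{jb}\|^2\le\eta_j$, because $C_j\succeq G_{jb}G_{jb}^H$. By (9),

$$\|W_j^HY_b\|\le\varepsilon\qquad\text{whenever $j$ hears $b$.} \tag{11}$$

For $t\ge0$ we have

$$\log(1+t)\le\frac t{1+t}\big(1+\log(1+t)\big)\le\frac t{1+t}\log L+\frac tL .$$

Applying this to the eigenvalues of $G_j^H(I+J_j)^{-1}G_j$ gives $r_j\le\eta_j\log L+\|G_j\|^2/L$. In view of (10), inequality (8) will follow from

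$$\langle\eta_a\rangle\le\frac{22\log L}L,\qquad\eta_a=\sum_{j\text{ at }a}\eta_j. \tag{12}$$

*Step 3: a level cannot reuse the dimensions occupied by higher levels.* Let $\operatorname{avg}_{e|x}$ be the average over the types with first question $x$. Averages over $x$ use its frequency among the types. For $0\le l\le L$, define

$$V_{lx\alpha}=\sum_{l'>l}\operatorname{avg}_{e|x}\sum_{\substack{j\text{ at }(l',e)\\ \text{with label }(x,\alpha)}}W_jW_j^H,\qquad V_{lx}=\sum_\alpha V_{lx\alpha}.$$

By (10), $\operatorname{avg}_x\tau(V_{lx})\le3L$. For $l\ge1$, let $Q_{lyf}$ be the sum of $Y_bY_b^H$ over the nodes $b$ of level $l$ whose type has components $y$ and $f$. Put $F_{lyf}=\xi(Q_{lyf})$, where again $\xi(t)=t/(1+t)$. We claim that

$$\operatorname{avg}_e\,\tau\big(\xi(V_{lx})F_{lyf}\big)\le6L^{-6}. \tag{13}$$

Fix $l$ and omit it from the notation. Put $X_x=(I+V_x)^{-1}$ and $\widehat F_{y\beta}=\operatorname{avg}_f(-1)^{f\cdot\beta}F_{yf}$. For every precoder and seed, the matrices

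$$A_{x\alpha}=X_xV_{x\alpha}X_x,\qquad B_{y\beta}=\widehat F_{y\beta}^{\,2}$$

form a strategy. Indeed, $\sum_\alpha A_{x\alpha}=V_x(I+V_x)^{-2}\preceq I$, and Parseval's identity gives $\sum_\beta B_{y\beta}\preceq\operatorname{avg}_fF_{yf}^2\preceq I$. For each test,

$$\operatorname{avg}_f\tau(X_xV_xF_{yf})=\sum_\alpha\tau\big(X_xV_{x\alpha}\widehat F_{y,\pi(\alpha)}\big)+2\operatorname{avg}_f\sum_{\alpha:\,f\cdot\pi(\alpha)=1}\tau(X_xV_{x\alpha}F_{yf}). \tag{14}$$

Average the first term over the tests, and apply the Cauchy–Schwarz inequality to the factors $\widehat F_{y,\pi(\alpha)}X_xV_{x\alpha}^{1/2}$ and $V_{x\alpha}^{1/2}$. Their squared norms, summed over $\alpha$ and averaged, are the expected score and $\operatorname{avg}_x\tau(V_x)$. The modulus of this term is therefore at most $(L^{-13}\cdot3L)^{1/2}\le2L^{-6}$.

A user $j$ that contributes to the second term hears every node that contributes to $Q_{yf}$. Since $F_{yf}^2\preceq Q_{yf}$, (11) gives $\|W_j^HF_{yf}\|\le\varepsilon\sqrt{m/L}$. Also $\|X_xW_j\|\le1$. There are at most $L$ levels and $q$ users per node, so the second term has modulus at most $2qm\varepsilon\le4L^{-6}$. This proves (13).

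*Step 4: summing over the levels.* Fix $a=(l,e)$ with $e=(x,y,\pi,f)$. Let $W_a$ be the matrix with block columns $W_j$, for $j$ at $a$. Let $Z_a$ be the square matrix with block rows $W_j^HG_{ja}$. By Step 2, $\tau(Z_a)=\eta_a$ and $\|Z_a\|^2\le\eta_a$. In terms of singular values,

$$\eta_a\le2\tau(Z_a)-\|Z_a\|^2\le\frac1n\,\mathbb E\sum_k\min\{1,2\sigma_k(Z_a)\}. \tag{15}$$

By (9), $Z_a$ equals $W_a^HY_a$ plus at most $q$ matrices, each of rank at most $n$ and norm at most $\varepsilon$. With $D=L^{-2}I+V_{lx}$, write

$$W_a^HY_a=(D^{-1/2}W_a)^H\cdot D^{1/2}\cdot Y_a .$$

Truncate the three factors as follows. In the first, set the singular values above $1$ to zero. In the second, remove the eigenspaces on which $V_{lx}$ exceeds $L^2$. In the third, set the singular values above $L$ to zero. Let $Z_a'$ be the product of the truncated factors. Counting the removed directions,

$$\frac1n\,\mathbb E\operatorname{rank}(W_a^HY_a-Z_a')\le\frac{\phi_a}{\log2}+\frac{\tau(V_{lx})+\|Y_a\|^2}{L^2},$$

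where $\phi_a=\tau\big(\log(D+W_aW_a^H)-\log D\big)$.

If $Z=Z_0+Z_1$, then $\sigma_{k+\operatorname{rank}Z_0}(Z)\le\sigma_k(Z_1)$. Moreover, a matrix $M$ of rank at most $n$ satisfies $\frac1n\mathbb E\sum_k\sigma_k(M)\le\|M\|$. Thus (15) yields

$$\eta_a\le\frac{\phi_a}{\log2}+\frac{\tau(V_{lx})+\|Y_a\|^2}{L^2}+2\|Z_a'\|+2q\varepsilon. \tag{16}$$

The square of the truncated second factor is at most $L^{-2}I+(1+L^2)\xi(V_{lx})$. By operator monotonicity of $\xi$, the truncated third factor $Y_a'$ satisfies

$$Y_a'Y_a'^H\preceq(1+L^2)\,\xi(Y_aY_a^H)\preceq(1+L^2)F_{lyf}.$$

Hence (13) gives

$$\langle\|Z_a'\|^2\rangle\le L^{-2}+6(1+L^2)^2L^{-6}\le25L^{-2}.$$

Finally, $V_{l-1,x}=V_{lx}+\operatorname{avg}_{e|x}W_aW_a^H$. Concavity of $\log\det$ gives

$$\operatorname{avg}_{e|x}\phi_a\le\tau\big(\log(L^{-2}I+V_{l-1,x})-\log(L^{-2}I+V_{lx})\big).$$

The right side telescopes in $l$, and $V_{Lx}=0$. By Jensen's inequality, $\langle\phi_a\rangle\le\log(1+3L^3)/L$. Averaging (16), we obtain

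$$\langle\eta_a\rangle\le\frac{\log_2(1+3L^3)+15}L\le\frac{22\log L}L,$$

which is (12). $\square$

### 6.4 COMPLETING THE REDUCTION

*Proof of Theorem 3.* Suppose that the algorithm exists, and let a Turing machine be given. Put $\Gamma=L/(400\log^2L)$. By (7), a search over $L$ finds a value for which $\Gamma>1$ and every table satisfies

$$K\ge K_0,\qquad\frac{\log K}{(\log\log K)^4}<\Gamma .$$

Run the algorithm on the channels of all the tables.

If the machine halts, Lemma 4 shows that some output exceeds $1/(2q\Gamma)$. Otherwise, Lemma 5 gives $R_\infty\le1/(4q\Gamma)$ for every table, and (2) gives $S_\infty\le1/(2q\Gamma)$. No output then exceeds $1/(2q\Gamma)$. This decides the halting problem, which is impossible. $\square$

Since a given design can be evaluated, no algorithm can always produce a design within the factor of Theorem 3. Since each $R_n$ is computable, no computable block length $n(H,P)$ guarantees $R_n\ge R_\infty/(\log K)^{1-\epsilon}$ for all large $K$.

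## 7 CONCLUSION AND FUTURE WORK

For single antenna users and linear processing, the worst case price of fixed receivers is $\Theta(\log K)$. Receivers that combine two samples can already realize this order. When the block length is unrestricted, no algorithm improves on the logarithmic guarantee of the fixed receiver design by more than $O((\log\log K)^4)$.

Several questions remain. The constants in Theorems 1 and 2 are far apart, and Theorem 2 certifies a gain only for very large $K$. We do not know whether the $\log\log K$ factors in Theorem 3 can be removed. Our lower bounds also say nothing about typical channels, and it would be interesting to determine the gain of short blocks under correlated fading.

## A DERIVATION OF THE PROJECTION GAMES

In this appendix, we prove Lemma 2. The *value* of a two player game is the supremum of its winning probability over finite dimensional entangled strategies. We use two published results.

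1. From a Turing machine one can compute a finite game with a rational distribution on question pairs $(u,v)$ and the following properties. If the machine does not halt, the value is at most $1/2$. If it halts, there are projective measurements $\{\Pi_{ua}\}_a$ on some $\mathbb C^n$ such that, for every pair that can be asked, $\Pi_{ua}$ and $\Pi_{vb}$ commute, and their product vanishes when $(a,b)$ is rejected. This is [17, Section 12]. See also [21, Section 1] for the commutation property.

2. There is an absolute $c_0>0$ such that the $t$-fold parallel repetition of a projection game of value at most $35/36$ has value at most $e^{-c_0t}$ [18].

Starting from the first game, draw $(u,v)$ and choose one of three tests uniformly:

- $x=u$, $y=u$, and $\pi$ is the identity;
- $x=(u,v)$, $y=u$, and $\pi(a,b)=a$;
- $x=(u,v)$, $y=v$, and $\pi(a,b)=b$.

The answers to $(u,v)$ are the accepted pairs $(a,b)$, with $a=b$ if $u=v$. If there are none, the machine does not halt, and we substitute any fixed projection game of value at most $35/36$. If the machine halts, the projections $\Pi_{ua}$ and $\Pi_{ua}\Pi_{vb}$ form a perfect strategy.

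Suppose that it does not halt. Consider projective measurements $A,B$ on a shared state $\psi$ that lose the new game with probability $\epsilon$. Let $A_a'$ and $A_b''$ be the marginals of the measurement for $(u,v)$. Consider the four families of vectors, indexed by $(a,b)$,

$$(A_{ua}\otimes B_{vb})\psi,\quad(I\otimes B_{vb}B_{ua})\psi,\quad(A_a'\otimes B_{vb})\psi,\quad(A_a'A_b''\otimes I)\psi .$$

The mean squared distances between consecutive families are twice the failure probabilities of the three tests. They sum to $6\epsilon$, so the mean squared distance between the first and last families is at most $18\epsilon$. The last family vanishes on rejected pairs. The original game is therefore lost with probability at most $18\epsilon$, which forces $\epsilon\ge1/36$.

Now repeat the new game $t=\lceil13c_0^{-1}\log L\rceil$ times, and represent its rational distribution by a list with repetitions. Its size is exponential in $t$, and hence polynomial in $L$. Kronecker products of perfect strategies are perfect. A strategy in the sense of Section 3.2 can be completed to measurements and played on a maximally entangled state, with the second player's matrices transposed. Its score is therefore at most the value, which is at most $L^{-13}$ if the machine does not halt. $\square$
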